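# A Two-Solve Approximation of the Schur Complement for Elliptic Optimal Control with Sobolev Regularization or Coarse Control Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearson and Wathen approximate the Schur complement of a distributed control problem within a factor of two, using two solves with a shifted stiffness matrix. Their theorem requires an $L_2$ penalty and a common space for state and control. We construct a more general approximation which still uses only two such solves. The penalty may be any finite sum of squared Sobolev seminorms of fixed orders, with weights at most one and a positive $L_2$ weight. We prove eigenvalue bounds independent of the mesh sizes and of all the weights, for symmetric uniformly elliptic second order operators with measurable coefficients on Lipschitz polyhedra. The meshes must be finer than a fixed threshold. Either both must resolve the length scale of the penalty, or the control mesh must be quasi-uniform and either coarser than the state mesh by a large enough fixed factor, or equal to it with the control space containing the state space. Given spectrally equivalent preconditioners for the individual blocks, the eigenvalues can be confined to $[1-\delta,1]$ without further exact solves. We also show that no function of the discrete state operator alone is robust for these problems.

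**Key words and phrases:** PDE constrained optimization; preconditioning; Schur complement; Sobolev regularization.

## 1 Introduction

The optimality conditions of a discretized PDE constrained optimization problem form a large saddle point system. The speed of an iterative solver for this system depends mainly on how well its Schur complement is approximated [11]. We study this question for the tracking problem

$$\min_{y,u}\ \frac12\|y-\hat y\|^2+\frac12\|u\|_R^2,\qquad \|u\|_R^2=\sum_{j=0}^n\beta_j|u|_{s_j}^2, \tag{1.1}$$

$$\text{s.t.}\qquad -\nabla\cdot(A\nabla y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$

Here $\|\cdot\|=|\cdot|_0$ is the norm of $L_2(\Omega)$, and $|\cdot|_s$ is the Sobolev seminorm of order $s$, in the Slobodeckij sense if $s$ is not an integer. The orders $0=s_0<\dots<s_n$ are fixed. The weights satisfy $0\le\beta_j\le1$ and $\beta_0>0$. No boundary condition is imposed on the control.

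Take the state and the adjoint from a finite element space $V_h$, and the control from a possibly different space $U_H$. The optimality system is

$$\begin{bmatrix}M&0&K\\0&R&-N^T\\K&-N&0\end{bmatrix}\begin{bmatrix}\mathbf y\\ \mathbf u\\ \mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf b\\ \mathbf 0\\ \mathbf 0\end{bmatrix}. \tag{1.2}$$

The matrices $K$ and $M$ are the stiffness and mass matrices of $V_h$, $R$ represents the penalty, and $N$ holds the $L_2$ products of state and control basis functions. The Schur complement is

$$S=KM^{-1}K+NR^{-1}N^T .$$

For $N=M$ and $R=\beta M$, Pearson and Wathen [14, Theorem 4] proved that the eigenvalues of $S$ relative to $(K+\beta^{-1/2}M)M^{-1}(K+\beta^{-1/2}M)$ lie in $[\frac12,1]$. Their proof diagonalizes both terms of $S$ in the eigenvectors of $M^{-1}K$. This is not possible for an $H^1$ penalty on controls that are free at the boundary, nor for an $L_2$ penalty on a coarser control mesh.

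We propose the approximation

$$\hat S^{-1}=J^TRJ+(I-NJ)^TL^{-1}ML^{-1}(I-NJ),\qquad L=K+\sigma M, \tag{1.3}$$

where $\sigma>0$ and $J$ is a product of two sparse matrices. The choice $J=0$, $\sigma=\beta^{-1/2}$ gives the approximation of [14]. Whatever the order of the penalty, (1.3) needs two solves with $L$ and none with $R$.

The main result is Theorem 3. Under any one of the three mesh conditions described in the abstract, it gives $\sigma$ and $J$ for which the eigenvalues of $\hat S^{-1}S$ lie in a positive interval independent of $h$, $H$ and all the $\beta_j$. The matrix $J$ is explicit if $A$ is Lipschitz. For measurable $A$, its construction requires local solves.

Section 2 reviews earlier preconditioners. In Section 3 we analyse (1.3), and then narrow the eigenvalue interval. Section 4 gives lower bounds for approximations built from $K$ and $M$ alone, and Section 5 concludes.

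## 2 Preconditioners for Distributed Control

### 2.1 Background

We identify finite element functions with their coefficient vectors, and write $\|\mathbf v\|_X^2=\mathbf v^TX\mathbf v$. Inequalities between symmetric matrices refer to their quadratic forms.

If (1.2) is preconditioned by $\operatorname{diag}(M,R,\hat S)$, each eigenvalue is either $1$ or $\frac12(1\pm\sqrt{1+4\mu})$, where $\mu$ is an eigenvalue of $\hat S^{-1}S$ (compare [11]). Uniform bounds on $\mu$ therefore give a uniform convergence rate for MINRES.

We use two standard descriptions of $S$:

$$\|\mathbf p\|_S^2=\|K\mathbf p\|_{M^{-1}}^2+\max_{0\ne u\in U_H}\frac{(p,u)^2}{\|u\|_R^2}, \tag{2.1}$$

$$\|\mathbf f\|_{S^{-1}}^2=\min\{\|\mathbf y\|_M^2+\|\mathbf u\|_R^2:\ K\mathbf y+N\mathbf u=\mathbf f\}. \tag{2.2}$$

The minimum is attained at $\mathbf y=M^{-1}KS^{-1}\mathbf f$, $\mathbf u=R^{-1}N^TS^{-1}\mathbf f$.

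### 2.2 Factorized approximations

The result of [14] can be stated as follows.

**Theorem 1 (Pearson and Wathen).** *If $K$ and $M$ are symmetric positive definite, $\sigma>0$ and $L=K+\sigma M$, then*

$$KM^{-1}K+\sigma^2M\ \le\ LM^{-1}L\ \le\ 2(KM^{-1}K+\sigma^2M).$$

Inverting the first inequality, and applying (2.2) with $N=M$ and $R=\sigma^{-2}M$, gives

$$\|L^{-1}(K\mathbf y+\mathbf g)\|_M^2\le\|\mathbf y\|_M^2+\sigma^{-2}\|\mathbf g\|_{M^{-1}}^2\qquad\text{for all }\mathbf y,\mathbf g. \tag{2.3}$$

Theorem 1 was extended to convection-diffusion problems in [15], and the factorization was adapted to active set methods in [16]. Related block preconditioners for the $L_2$ penalty are analysed in [2, 18]. The closest work on problem (1.1) is that of Barker, Rees and Stoll [3], who propose Schur complement preconditioners for $H^1$ regularization and test them numerically. We are not aware of parameter-independent bounds for these.

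### 2.3 Other approaches

Alger, Villa, Bui-Thanh and Ghattas [1] allow a general regularization operator. They use an augmented Lagrangian preconditioner instead of approximating $S$, and verify their spectral hypotheses for regularizations that share singular vectors with the forward map. Robust solvers for the $H^{-1}$ penalty are given in [9].

The preconditioners of [4, 10] use the state equation in strong form, which calls for smoother elements and solves of order at least four. Multilevel methods for the reduced Hessian [7] treat smooth and oscillatory controls separately, as (1.3) does. They need a coarsest problem that grows as the regularization decreases.

## 3 A More General Approximation of the Schur Complement

### 3.1 An algebraic bound

Formula (2.2) suggests how to approximate $S^{-1}$. We guess a control $J\mathbf f$, and measure what remains of $\mathbf f$ by a shifted solve. Put

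$$D=\operatorname{diag}(M,R),\qquad \Phi\mathbf f=\big(L^{-1}(\mathbf f-NJ\mathbf f),\ J\mathbf f\big).$$

Then (1.3) reads $\hat S^{-1}=\Phi^TD\Phi$. The next proof is a stable splitting argument of the kind used for auxiliary space methods [17].

**Theorem 2.** *Let $K$, $M$ and $R$ be symmetric positive definite. Suppose that, for constants $\gamma_1>0$, $\gamma_2\ge1$, $\gamma_3\ge0$ and all $\mathbf u$ and $\mathbf y$,*

$$\sigma^2M\le\gamma_1^2S, \tag{3.1}$$

$$\|JN\mathbf u\|_R^2+\sigma^{-2}\|N(\mathbf u-JN\mathbf u)\|_{M^{-1}}^2\le\gamma_2^2\|\mathbf u\|_R^2, \tag{3.2}$$

$$\|JK\mathbf y\|_R^2+\sigma^{-2}\|NJK\mathbf y\|_{M^{-1}}^2\le\gamma_3^2\|\mathbf y\|_M^2. \tag{3.3}$$

*Then (1.3) is positive definite, and*

$$\lambda(\hat S^{-1}S)\subset\big[(1+\gamma_1)^{-2},\ (\gamma_2+\gamma_3)^2\big].$$

*Proof.* The eigenvalues are values of the quotient $\|\Phi\mathbf f\|_D^2/\|\mathbf f\|_{S^{-1}}^2$.

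Let $(\mathbf z,\mathbf w)=\Phi\mathbf f$. Then $\mathbf f=(K\mathbf z+N\mathbf w)+\sigma M\mathbf z$. By (3.1) we have $S^{-1}\le\gamma_1^2\sigma^{-2}M^{-1}$, and together with (2.2) this gives

$$\|\mathbf f\|_{S^{-1}}\le\|(\mathbf z,\mathbf w)\|_D+\gamma_1\|\mathbf z\|_M\le(1+\gamma_1)\|\Phi\mathbf f\|_D .$$

This proves definiteness and the lower bound.

For the upper bound, let $(\mathbf y,\mathbf u)$ be the minimizer in (2.2), and write

$$\Phi\mathbf f=\Big(L^{-1}\big[K\mathbf y+N(\mathbf u-JN\mathbf u)\big],\ JN\mathbf u\Big)+\Big(-L^{-1}NJK\mathbf y,\ JK\mathbf y\Big).$$

By (2.3) and (3.2), the squared $D$-norm of the first term is at most $\|\mathbf y\|_M^2+\gamma_2^2\|\mathbf u\|_R^2$. By (2.3) and (3.3), that of the second is at most $\gamma_3^2\|\mathbf y\|_M^2$. Hence $\|\Phi\mathbf f\|_D\le(\gamma_2+\gamma_3)\|\mathbf f\|_{S^{-1}}$. $\square$

In the setting of [14], the hypotheses hold with $J=0$, $\sigma=\beta^{-1/2}$, $\gamma_1=\gamma_2=1$ and $\gamma_3=0$.

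In general, (3.2) asks $J$ to reproduce cheap controls accurately. Condition (3.3) asks it to read $\mathbf f$ only through test functions on which the discrete operator is suitably bounded in $L_2$. We now construct test functions that meet both requirements.

### 3.2 Local test functions

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz polyhedron. Let $A$ be symmetric and measurable, with $\alpha_0I\le A\le\alpha_1I$ and $\alpha_0>0$, and put $a(y,v)=(A\nabla y,\nabla v)$. We write $\|\cdot\|_s$ for the full norm of $H^s(\Omega)$, and $\|\cdot\|_\omega$ for the $L_2$ norm on a set $\omega$.

The space $V_h\subset H_0^1(\Omega)$ consists of Lagrange elements of fixed degree on a shape-regular mesh of simplices or boxes, with largest diameter $h$. Its nodal interpolant is $I_h$.

Fix integers $q\ge m\ge s_n$. The space $U_H\subset H^m(\Omega)$ consists of piecewise polynomials of total degree at most $q$ on a second such mesh, with largest diameter $H\le1$. We assume that there is a linear projector $I_U:L_2(\Omega)\to U_H$ with

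$$\|v-I_Uv\|_j\le CH^{t-j}|v|_t\qquad\text{for integers }0\le j\le m,\ \ j\le t\le m+1. \tag{3.4}$$

We also assume locality: the basis functions have supports of diameter $O(H)$, and each coefficient of $I_Uv$ depends only on $v$ within distance $O(H)$ of the corresponding support. These are standard properties of discontinuous elements ($m=0$), continuous elements ($m=1$), and uniform tensor product splines on a box (any $m$).

Constants $c$ and $C$ may depend on $\Omega$, $\alpha_0$, $\alpha_1$, the degrees, the orders $s_j$, the constants of $I_U$, and the shape regularity of the meshes. They may also depend on the quasi-uniformity constant where that is assumed. They never depend on $h$, $H$ or the $\beta_j$.

Let $\mathbb P$ be the space of polynomials of total degree at most $q$.

**Lemma 1.** *There is $c_0>0$ with the following property. For every ball $\omega\subset\Omega$ of radius $r$ with $h\le c_0r$, there is a linear map $E:\mathbb P\to V_h$ such that $E\psi$ is supported in $\bar\omega$ and*

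$$(E\psi,\pi)=(\psi,\pi)_\omega,\qquad |a(y,E\psi)|\le Cr^{-2}\|\psi\|_\omega\|y\|_\omega,\qquad \|E\psi\|\le C\|\psi\|_\omega$$

*for all $\psi,\pi\in\mathbb P$ and $y\in V_h$.*

Matching moments by local functions goes back to Fortin [8]. The functions $E\psi$ are also related to the rough polyharmonic splines of [13]. The first step of the proof is a discrete interior estimate in the manner of [12].

*Proof.* By dilation we may take $r=1$, and we assume $h\le\frac14$. Let $V_\omega$ consist of the members of $V_h$ supported in $\bar\omega$, and define

$$Z=\{(y,\pi)\in V_h\times\mathbb P:\ a(y,v)=(\pi,v)\text{ for all }v\in V_\omega\}.$$

We first show that

$$\|\pi\|_\omega\le C\|y\|_\omega\qquad\text{for }(y,\pi)\in Z. \tag{3.5}$$

Let $\eta$ be a fixed Lipschitz function with values in $[0,1]$, equal to $1$ on the concentric ball $\frac12\omega$ and supported in $\frac34\omega$. Then $v=I_h(\eta^2y)$ belongs to $V_\omega$, and $\|v\|\le C\|y\|_\omega$. On an element $T$ of diameter $h_T$, put $\eta_T=\max_T\eta$. There we have

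$$v=\eta_T^2y+I_h\big((\eta^2-\eta_T^2)y\big),\qquad |\eta^2-\eta_T^2|\le C\eta_Th_T .$$

By the local inverse inequality, the gradient of the second term of $v$ has $L_2(T)$ norm at most $C\eta_T\|y\|_T$. The equation $a(y,v)=(\pi,v)$ therefore gives

$$\alpha_0\sum_T\eta_T^2\|\nabla y\|_T^2\le C\sum_T\eta_T\|\nabla y\|_T\|y\|_T+C\|\pi\|_\omega\|y\|_\omega .$$

All elements with $\eta_T>0$ lie in $\bar\omega$, so Young's inequality yields

$$\|\nabla y\|_{\frac12\omega}^2\le C\big(\|y\|_\omega^2+\|\pi\|_\omega\|y\|_\omega\big). \tag{3.6}$$

Next fix a smooth nonzero function $\zeta\ge0$ supported in $\frac14\omega$, and let $v=I_h(\zeta\pi)$. This function is supported in $\frac12\bar\omega$. Since all norms on $\mathbb P$ are equivalent, $\|v-\zeta\pi\|\le Ch\|\pi\|_\omega$ and $\|\nabla v\|\le C\|\pi\|_\omega$. If $c_0$ is small enough, then

$$(\pi,I_h(\zeta\pi))\ge c\|\pi\|_\omega^2. \tag{3.7}$$

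Testing with $v$ gives $\|\pi\|_\omega\le C\|\nabla y\|_{\frac12\omega}$. Combining this with (3.6) proves (3.5).

Now fix $\psi\in\mathbb P$. By (3.5), the map $y|_\omega\mapsto(\psi,\pi)_\omega$, for $(y,\pi)\in Z$, is well defined and has norm at most $C\|\psi\|_\omega$. Hence there is $g\in L_2(\omega)$ with $\|g\|_\omega\le C\|\psi\|_\omega$ such that the functional $(\psi,\pi)_\omega-(g,y)_\omega$ vanishes on $Z$. This functional is then a linear combination of the constraints defining $Z$. That is, for some $e\in V_\omega$,

$$(\psi,\pi)_\omega-(g,y)_\omega=(\pi,e)-a(y,e)\qquad\text{for all }(y,\pi)\in V_h\times\mathbb P. \tag{3.8}$$

Taking $y=0$ gives the first assertion for $e$, and taking $\pi=0$ gives the second. The third follows from Friedrichs' inequality, since $\|e\|^2\le Ca(e,e)\le C\|\psi\|_\omega\|e\|$. Finally, set $E\psi=e$ on an orthonormal basis of $\mathbb P$ and extend linearly. $\square$

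*Note.* If $A$ is Lipschitz and $r\le1$, the test functions can be written down explicitly. Take $E\psi=I_h(\zeta\tilde\psi)$, where $\tilde\psi\in\mathbb P$ is determined by the moment conditions. These form a system of fixed size, which is uniformly invertible by (3.7).

To verify the second assertion, integrate $a(y,\zeta\tilde\psi)$ by parts. In the remaining term, the factor $h_T$ in the interpolation error cancels the factor $h_T^{-1}$ in the inverse inequality for $y$. The constants then also depend on the Lipschitz constant of $A$. This covers the Laplacian used in [14].

For measurable $A$, one minimizes $\|g\|_\omega$ subject to (3.8). This is a local least-norm problem, solved once before the iteration. We do not claim a linear bound for its cost.

### 3.3 The main eigenvalue bound

The length scale at which the penalty balances the tracking term is

$$\ell_0=\max_j\beta_j^{1/(2s_j+4)}\le1 .$$

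**Theorem 3.** *In the setting of Section 3.2, there are constants $C_0\ge1$ and $0<\lambda_-\le\lambda_+$, independent of $h$, $H$ and the $\beta_j$, with the following property. Suppose that $C_0h\le1$ and that one of these conditions holds:*

*(a) $h\le\ell_0$ and $H\le\ell_0$;*

*(b) the two meshes coincide and are quasi-uniform, and $V_h\subset U_H$;*

*(c) the control mesh is quasi-uniform and $C_0h\le H$.*

*Then the shift $\sigma$ and the matrix $J$ constructed below satisfy (3.1)–(3.3) with uniform constants, and*

$$\lambda(\hat S^{-1}S)\subset[\lambda_-,\lambda_+].$$

*One application of $\hat S^{-1}$ takes two solves with $L$, one multiplication by each of $M$, $R$, $N$ and $N^T$, and $O(\dim V_h+\dim U_H)$ further operations.*

Conditions (b) and (c) impose no relation between the weights and the mesh sizes. Condition (b) can hold only for $m\le1$. In (a) and (c), the meshes need not be nested.

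If (b) or (c) holds with $H\le\ell_0$, then so does (a). We may therefore assume $H>\ell_0$ in cases (b) and (c). Define

$$\ell=\max\{\ell_0,H,C_0h\},\qquad \rho=\max_j\beta_j\ell^{-2s_j},\qquad \sigma=\begin{cases}\rho^{-1/2}&\text{in cases (a), (b)},\\ \ell^{-2}&\text{in case (c)}.\end{cases}$$

Thus $\ell_0\le\ell\le C_0\ell_0$ in case (a), $\ell=C_0H$ in case (b), and $\ell=H$ in case (c). Since $\beta_j\le\ell^{2s_j+4}$, we always have

$$\rho\le\sigma^{-2}\le\ell^4\le1. \tag{3.9}$$

We partition $\Omega$ into cells $\Omega_i$. In cases (a) and (b), these are the Voronoi cells of a maximal $\ell$-separated set $\{x_i\}\subset\Omega$. In case (c) they are the control elements, with centroids $x_i$.

Each cell lies within distance $\ell$ of $x_i$. It also contains a ball $\omega_i$ of radius $c_1\ell$, by the cone condition for $\Omega$ or by quasi-uniformity. We take $C_0=\max\{1,(c_0c_1)^{-1}\}$, so that Lemma 1 supplies a map $E_i$ for each $\omega_i$.

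For a functional $f$ on $V_h$, let $Pf$ be the function which belongs to $\mathbb P$ on each cell and satisfies

$$(Pf,\psi)_{\omega_i}=f(E_i\psi)\qquad\text{for all }\psi\in\mathbb P\text{ and all }i .$$

A function $v\in L_2(\Omega)$ is regarded as the functional $(v,\cdot)$. We write $Ky$ for the functional $a(y,\cdot)$.

Let $\Pi_iv\in\mathbb P$ be the $L_2(\omega_i)$ projection of $v$. Let $\{\varphi_i\}$ be a smooth partition of unity on $\Omega$, subordinate to the balls $B_i=B(x_i,2\ell)$, with derivatives of order $j$ bounded by $C\ell^{-j}$. Define

$$Q_\ell v=\sum_i\varphi_i\,\Pi_iv,\qquad Q=\begin{cases}I_UQ_\ell&\text{in cases (a), (b)},\\ I_U&\text{in case (c)}.\end{cases}$$

Finally, $J$ is the matrix of $QP$.

**Lemma 2.** *For $y\in V_h$ we have $\|PKy\|\le C\ell^{-2}\|y\|$. For each fixed $s\in[0,m]$,*

$$\|v-Pv\|+\|v-Qv\|\le C\ell^s|v|_s,\qquad |Qv|_s\le C|v|_s,\qquad |Qv|_s\le C\ell^{-s}\|v\|, \tag{3.10}$$

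*for $v\in H^s(\Omega)$ in the first two estimates and $v\in L_2(\Omega)$ in the third. The first estimate also holds for $s=1$. In case (c), $Pu=Qu=u$ for all $u\in U_H$.*

*Proof.* On $\mathbb P$, the $L_2$ norms over $\omega_i$, $\Omega_i$ and $B_i$ are uniformly equivalent. Lemma 1 therefore gives

$$\|PKy\|_{\Omega_i}\le C\ell^{-2}\|y\|_{\omega_i},\qquad \|Pv\|_{\Omega_i}\le C\|v\|_{\omega_i}.$$

It also shows that $Pv=v$ on $\Omega_i$ whenever $v$ agrees there with a member of $\mathbb P$. Since the $\omega_i$ are disjoint and $I_U$ is a projector, the first and last assertions follow. We also obtain

$$\|v-Pv\|_{\Omega_i}\le C\|v-\Pi_iv\|_{\Omega_i}.$$

For (3.10) we use the Sobolev extension theorem, the Bramble–Hilbert lemma and the interpolation of Sobolev spaces on Lipschitz domains [6, Chapters 1, 4 and 14]. Let $0\le j\le t\le m+1$ be integers, and let $\tilde v\in H^t(\mathbb R^d)$ be a bounded extension of $v\in H^t(\Omega)$. The Bramble–Hilbert lemma on $B_i$ gives

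$$|\tilde v-\Pi_iv|_{H^j(B_i)}\le C\ell^{t-j}|\tilde v|_{H^t(B_i)} .$$

The balls $B_i$ have bounded overlap, and $v-Q_\ell v=\sum_i\varphi_i(v-\Pi_iv)$. Leibniz' rule and inverse inequalities for polynomials then give

$$\|v-Pv\|\le C\ell^t\|v\|_t,\qquad \|v-Q_\ell v\|_j\le C\ell^{t-j}\|v\|_t,\qquad \|Q_\ell v\|_j\le C\ell^{-j}\|v\| .$$

Combining these with (3.4) and $H\le\ell$, we find in cases (a) and (b) that

$$\|v-Qv\|\le C\ell^t\|v\|_t,\qquad \|Qv\|_m\le C\|v\|_m,\qquad \|Qv\|_m\le C\ell^{-m}\|v\| .$$

In case (c), the same bounds follow from (3.4) and the inverse inequality in $U_H$.

Interpolation between orders $0$ and $m$ now gives (3.10), with $\|v\|_s$ in place of $|v|_s$. Both $P$ and $Q$ reproduce polynomials of degree less than $s$, and $|\cdot|_s$ vanishes on these. The Poincaré inequality

$$\min_{\deg\pi<s}\|v-\pi\|_s\le C|v|_s$$

therefore allows the norm to be replaced by the seminorm. The choice $t=1$ gives the first estimate for $s=1$ in the same way. $\square$

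*Proof of Theorem 3.* For $v\in L_2(\Omega)$ and $u\in U_H$, we claim that

$$\|Qv\|_R+\sigma^{-1}\|Qv\|\le C\sigma^{-1}\|v\|, \tag{3.11}$$

$$\|Qu\|_R+\sigma^{-1}\|u-Qu\|+\sigma^{-1}\|u-Pu\|\le C\|u\|_R. \tag{3.12}$$

Estimate (3.11) follows from the third bound in (3.10) and $\rho\le\sigma^{-2}$. The first term of (3.12) is controlled by the second bound in (3.10). The other two terms vanish in case (c). In cases (a) and (b), apply the first bound in (3.10) with $s=s_j$, where $j$ attains the maximum defining $\rho$, and use $\sigma^{-2}\ell^{2s_j}=\beta_j$.

We also note that $\|N\mathbf w\|_{M^{-1}}\le\|w\|$ for $w\in U_H$, because the left side is the norm of the $L_2$ projection of $w$ onto $V_h$.

*Condition (3.2).* The vector $JN\mathbf u$ represents $Qu+Q(Pu-u)$. By (3.11) with $v=Pu-u$, followed by (3.12),

$$\|QPu\|_R+\sigma^{-1}\|u-QPu\|\le C\|u\|_R .$$

*Condition (3.3).* The vector $JK\mathbf y$ represents $QPKy$. By (3.11), Lemma 2 and (3.9),

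$$\|QPKy\|_R+\sigma^{-1}\|QPKy\|\le C\sigma^{-1}\ell^{-2}\|y\|\le C\|y\| .$$

*Condition (3.1) in cases (a) and (c).* Let $0\ne p\in V_h$. By (2.1),

$$\alpha_0|p|_1^2\le\mathbf p^TK\mathbf p\le\|\mathbf p\|_S\|p\|,\qquad (p,Qp)\le\|\mathbf p\|_S\|Qp\|_R .$$

Using (3.9), (3.11) and the first bound in (3.10) with $s=1$, we obtain

$$\|p\|^2=(p,Qp)+(p,p-Qp)\le C\ell^2\|\mathbf p\|_S\|p\|+C\ell\,\|\mathbf p\|_S^{1/2}\|p\|^{3/2}.$$

Young's inequality gives $\|p\|\le C\ell^2\|\mathbf p\|_S$. This is (3.1) provided that $\sigma\le C\ell^{-2}$, which holds by definition in case (c). In case (a) it follows from

$$\rho\ge C_0^{-2m}\ell_0^4\ge C_0^{-2m-4}\ell^4 .$$

*Condition (3.1) in case (b).* Here $p$ is itself a control. The inverse inequality and $\ell=C_0H$ give $\|p\|_R\le C\rho^{1/2}\|p\|$. Taking $u=p$ in (2.1), we find

$$\|p\|^2\le\|\mathbf p\|_S\|p\|_R\le C\sigma^{-1}\|\mathbf p\|_S\|p\| .$$

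Theorem 2 now gives the eigenvalue bounds.

It remains to count operations. The matrix of $P$ is formed from the vectors $E_i\psi$, with $\psi$ running through an $L_2(\omega_i)$-orthonormal basis of $\mathbb P$. The balls are disjoint, so this matrix has $O(\dim V_h)$ nonzeros. The image under $Q$ of a polynomial restricted to one cell involves only basis functions within distance $C\ell$ of that cell. Each control basis function thus occurs for a bounded number of cells, and the second factor of $J$ has $O(\dim U_H)$ nonzeros. The stated cost follows from (1.3). $\square$

*Note.* The two solves may be inexact if the error is controlled in the $M$-norm. Suppose that $\|I-\tilde L^{-1}L\|_M\le\theta<1$. Then $\|\tilde L^{-1}\mathbf g\|_M$ lies between $1-\theta$ and $1+\theta$ times $\|L^{-1}\mathbf g\|_M$. Using $\tilde L^{-T}M\tilde L^{-1}$ in (1.3) therefore gives the interval $[(1-\theta)^2\lambda_-,(1+\theta)^2\lambda_+]$.

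### 3.4 Narrowing the interval

Polynomial acceleration is the classical way to tighten an eigenvalue bound. Applied directly, it repeats the two solves at every step. These cannot in general be replaced by a preconditioner that is only spectrally equivalent to $L$, since spectral equivalence does not survive squaring [5]. The next result shows that all but the two outermost solves can be so replaced.

**Theorem 4.** *Assume the hypotheses of Theorem 2. Suppose that $L$, $M$ and $R$ have symmetric positive definite preconditioners with condition numbers at most $\kappa_0$. Then for each $\delta\in(0,1)$ there is a symmetric positive definite matrix $\hat S_\delta$ with*

$$\lambda(\hat S_\delta^{-1}S)\subset[1-\delta,1].$$

*One application of $\hat S_\delta^{-1}$ takes two exact solves with $L$. It also takes $O(\log^2(2/\delta))$ applications of the three preconditioners and of $K$, $M$, $R$, $N$, $J$ and their transposes. The implied constant depends only on $\gamma_1,\gamma_2,\gamma_3$ and $\kappa_0$.*

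*Proof.* In this proof, constants depend only on these four numbers. Let $[\lambda_-,\lambda_+]$ be the interval of Theorem 2, and put

$$F=\Phi\,[K\ \ N],\qquad G=FD^{-1}F^TD=\Phi S\Phi^TD .$$

The matrix $G$ is self-adjoint and positive semidefinite in the $D$-inner product. Its nonzero eigenvalues are those of $\hat S^{-1}S$, so $\|F\|_D^2=\|G\|_D\le\lambda_+$. Define

$$r(t)=\lambda_+^{-1}\sum_{j=0}^{k-1}(1-t/\lambda_+)^j,\qquad X=\Phi^TD\,r(G)\,\Phi=r(\hat S^{-1}S)\hat S^{-1}.$$

Since $t\,r(t)=1-(1-t/\lambda_+)^k$, some $k=O(\log(2/\delta))$ gives $\lambda(XS)\subset[1-\delta/4,1]$.

The identity $L^{-1}K=I-\sigma L^{-1}M$ shows that

$$F(\mathbf y,\mathbf u)=\big(\mathbf y+L^{-1}\mathbf g,\ JK\mathbf y+JN\mathbf u\big),\qquad \mathbf g=-\sigma M\mathbf y+N(\mathbf u-JN\mathbf u)-NJK\mathbf y. \tag{3.13}$$

By (3.2) and (3.3), $\|\mathbf g\|_{M^{-1}}\le C\sigma\|(\mathbf y,\mathbf u)\|_D$.

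For $\varepsilon\in(0,1)$, taking $O(\log(2/\varepsilon))$ steps of damped preconditioned Richardson iteration gives symmetric operators with

$$(1-\varepsilon)L^{-1}\le\tilde L^{-1}\le L^{-1},\qquad (1-\varepsilon)D^{-1}\le\tilde D^{-1}\le D^{-1}.$$

Let $\tilde F$ be (3.13) with $\tilde L^{-1}$ in place of $L^{-1}$. Since $L\ge\sigma M$, we have $0\le L^{-1}-\tilde L^{-1}\le\varepsilon\sigma^{-1}M^{-1}$, and hence $\|\tilde F-F\|_D\le C\varepsilon$.

The matrix $\tilde G=\tilde F\tilde D^{-1}\tilde F^TD$ is $D$-self-adjoint and positive semidefinite, and $\|\tilde G-G\|_D\le C\varepsilon$. For small $\varepsilon$, both $I-G/\lambda_+$ and $I-\tilde G/\lambda_+$ have $D$-norm at most one. Telescoping their powers gives

$$\|r(\tilde G)-r(G)\|_D\le Ck^2\varepsilon .$$

Put $\tilde X=\Phi^TD\,r(\tilde G)\,\Phi$. By Theorem 2,

$$|\mathbf f^T(\tilde X-X)\mathbf f|\le Ck^2\varepsilon\|\Phi\mathbf f\|_D^2\le Ck^2\varepsilon\|\mathbf f\|_{S^{-1}}^2 .$$

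Taking $\varepsilon=c\delta/k^2$ places $\lambda(\tilde XS)$ in $[1-\delta/2,\,1+\delta/4]$. Thus $\hat S_\delta^{-1}=\tilde X/(1+\delta/4)$ has the required spectrum. Exact solves occur only in $\Phi$ and $\Phi^T$, and the number of other applications is $O(k\log(2/\varepsilon))=O(\log^2(2/\delta))$. $\square$

Theorem 4 applies in every case of Theorem 3. With $J=0$, it also applies to the problem of [14], for all symmetric positive definite $K$ and $M$ and all $\beta>0$.

## 4 Comparison with Approximations Built from $K$ and $M$

One might hope to do without $J$ by changing the shift in Theorem 1, or by using more shifted solves. One might also replace the $H^1$ penalty by its Dirichlet counterpart. Any positive definite approximation obtained in these ways has the form

$$\hat S_g=M\,g(M^{-1}K),$$

where $g$ is a positive function that may depend on all the parameters. No such approximation is robust.

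**Theorem 5.** *Let $\Omega=(0,1)^d$ and $A=I$, and let $V_h$ consist of $\mathbf Q_1$ elements on a uniform grid of spacing $h$. Let $0<\beta\le1$, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\hat S_g^{-1}S$. The following hold for every $g$, with $c>0$ depending only on $d$.*

*(i) Let $U_H$ be the full $\mathbf Q_1$ space on the same grid, with $\|u\|_R^2=\beta(\|u\|^2+|u|_1^2)$. If $h\le\frac12\beta^{1/6}$, then $\kappa\ge c\beta^{-1/6}$.*

*(ii) Let $U_H$ consist of piecewise constants on a uniform grid whose spacing $H\ge6h$ is a multiple of $h$, with $\|u\|_R^2=\beta\|u\|^2$. Then $\kappa\ge cH^6/\beta$.*

*Proof.* For positive integers $k$ with $kh\le\frac12$, let

$$e_k=I_h\big(\sin k\pi x_1\,\sin\pi x_2\cdots\sin\pi x_d\big).$$

These are $M$-orthogonal eigenvectors of $M^{-1}K$, with eigenvalues at most $Ck^2$ and $\|e_k\|\le1$. They are therefore $\hat S_g$-orthogonal, so every $p=\sum_kt_ke_k$ satisfies

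$$\kappa^{-1}\sum_kt_k^2\|e_k\|_S^2\le\|p\|_S^2\le\kappa\sum_kt_k^2\|e_k\|_S^2. \tag{4.1}$$

Let $w_k(x)$ be the integral over $(0,x)$ of the piecewise linear interpolant of $\sin k\pi x$. Summing the trapezoidal rule gives, at grid points,

$$w_k(x)=\tau_k(1-\cos k\pi x),\qquad \tau_k=\frac h2\cot\frac{k\pi h}2\in\Big[\frac1{4k},\frac1{\pi k}\Big]. \tag{4.2}$$

Hence $|w_k|\le2/k$ everywhere, and $(e_k,1)\ge2^{-d}/k$ for odd $k$.

(i) Integration by parts in $x_1$ and the trace inequality give $|(e_k,u)|\le Ck^{-1}\|u\|_1$. For $k\le\beta^{-1/6}$, formula (2.1) then yields

$$\|e_k\|_S^2\le C(k^4+\beta^{-1}k^{-2})\le C\beta^{-1}k^{-2}.$$

Let $p=\sum ke_k$, summed over the odd $k\le\beta^{-1/6}$. The number $\nu$ of terms is at least $\frac13\beta^{-1/6}$. Taking $u=1$ in (2.1) gives $\|p\|_S^2\ge4^{-d}\nu^2/\beta$, whereas $\sum k^2\|e_k\|_S^2\le C\nu/\beta$. The second inequality in (4.1) shows that $\kappa\ge c\nu$.

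(ii) Take $k=1+2/H$, so that $kh\le\frac12$. At multiples of $H$ we have $\cos k\pi x=\cos\pi x$. By (4.2), the function $p=e_1-(\tau_1/\tau_k)e_k$ has mean zero on every control cell. Thus

$$\|p\|_S^2=\|K\mathbf p\|_{M^{-1}}^2\le Ck^6\le CH^{-6}.$$

On the other hand, taking $u=1$ in (2.1) gives $\|e_1\|_S^2\ge4^{-d}/\beta$. The first inequality in (4.1) completes the proof. $\square$

By contrast, Theorem 3 bounds the condition number for (1.3) uniformly in both examples. It applies to the first when $h$ is below a fixed threshold, and to the second when $h/H$ is.

## 5 Conclusions

We have extended the two-solve approximation of Pearson and Wathen to Sobolev penalties of any fixed order and to separate control meshes. For distributed control and observation, and under any of the mesh conditions of Theorem 3, the eigenvalue bounds are independent of the mesh sizes and of the weights in (1.1). No elliptic regularity is needed. Given spectrally equivalent block preconditioners, the interval can be narrowed to $[1-\delta,1]$ with the same two exact solves. Theorem 5 shows that some correction outside the functions of $M^{-1}K$ is necessary.

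We have not computed the constants in Theorem 3, and we report no numerical experiments. The theorem does not cover strongly graded control meshes that fail to resolve $\ell_0$. Nor does it cover underresolved pairs of spaces on comparable meshes when condition (b) fails.

## References

[1] Alger N, Villa U, Bui-Thanh T, Ghattas O. A data scalable augmented Lagrangian KKT preconditioner for large-scale inverse problems. *SIAM Journal on Scientific Computing* 2017; **39**:A2365–A2393.

[2] Axelsson O, Farouq S, Neytcheva M. Comparison of preconditioned Krylov subspace iteration methods for PDE-constrained optimization problems: Poisson and convection-diffusion control. *Numerical Algorithms* 2016; **73**:631–663.

[3] Barker AT, Rees T, Stoll M. A fast solver for an $H^1$ regularized PDE-constrained optimization problem. *Communications in Computational Physics* 2016; **19**:143–167.

[4] Beigl A, Sogn J, Zulehner W. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. arXiv:1912.09995, 2019.

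[5] Braess D, Peisker P. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA Journal of Numerical Analysis* 1986; **6**:393–404.

[6] Brenner SC, Scott LR. *The Mathematical Theory of Finite Element Methods* (3rd edn). Springer: New York, 2008.

[7] Drăgănescu A, Dupont TF. Optimal order multilevel preconditioners for regularized ill-posed problems. *Mathematics of Computation* 2008; **77**:2001–2038.

[8] Fortin M. An analysis of the convergence of mixed finite element methods. *RAIRO Analyse Numérique* 1977; **11**:341–354.

[9] Langer U, Steinbach O, Yang H. Robust discretization and solvers for elliptic optimal control problems with energy regularization. arXiv:2102.03515, 2021.

[10] Mardal KA, Nielsen BF, Nordaas M. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT Numerical Mathematics* 2017; **57**:405–431.

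[11] Murphy MF, Golub GH, Wathen AJ. A note on preconditioning for indefinite linear systems. *SIAM Journal on Scientific Computing* 2000; **21**:1969–1972.

[12] Nitsche JA, Schatz AH. Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation* 1974; **28**:937–958.

[13] Owhadi H, Zhang L, Berlyand L. Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization. *ESAIM: Mathematical Modelling and Numerical Analysis* 2014; **48**:517–552.

[14] Pearson JW, Wathen AJ. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numerical Linear Algebra with Applications* 2012; **19**:816–829.

[15] Pearson JW, Wathen AJ. Fast iterative solvers for convection-diffusion control problems. *Electronic Transactions on Numerical Analysis* 2013; **40**:294–310.

[16] Porcelli M, Simoncini V, Tani M. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. *SIAM Journal on Scientific Computing* 2015; **37**:S472–S502.

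[17] Xu J. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing* 1996; **56**:215–235.

[18] Zulehner W. Nonstandard norms and robust estimates for saddle point problems. *SIAM Journal on Matrix Analysis and Applications* 2011; **32**:536–560.
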